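# Unfolding Missed Directions: Minimax Limits of Information Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel information augmentation refines a dimension reduction estimate through the linearity condition, which involves only the covariates. We determine how far this information can go when inverse regression finds some directions of a $d$ dimensional subspace and misses $m\ge1$ of them. We assume that the $p\ge2d$ covariates are standardized and sub-Gaussian, that linearity holds at the target subspace, and that it fails by a small margin $\gamma$ at every nonzero proper subspace of the target. With $n$ labeled observations among $N$, the minimax squared error has order
$$\min\Big\{1,\ \frac{p}{n\gamma^{m}}+\frac{p}{N\gamma^{m+1}}\Big\},$$
where the constants depend on $d$ and on fixed tail and signal bounds. No signal is required along the missed directions. The first term persists when the covariate law is known, so unlabeled data gain at most a factor of order $\gamma$. If constant variance also holds, with $n\gtrsim(p+\log N)/\gamma^2$ and $N\gtrsim(p+\log N)/\gamma^4$, the same estimator attains the minimax rate $p/(N\gamma^2)$.

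## 1 Introduction

Sufficient dimension reduction looks for a low dimensional subspace $S$ such that the outcome depends on $X\in\mathbb R^p$ only through its projection on $S$. The smallest such subspace is called the central subspace. Sliced inverse regression (SIR) [7] finds directions in $S$ under the linearity condition, and sliced average variance estimation [4] also uses the constant variance condition. Either method can miss directions. For a binary outcome, SIR finds at most one.

Kernel information augmentation (KIA) [1] treats these conditions as information. It regresses $X$ on the estimated index, using labeled and unlabeled covariates, and updates the estimate from this regression. The gain reported in [1] is a variance reduction of order $1/N$. It presupposes an initial estimate of the whole subspace, and its bandwidth condition can be met only for $d=1$. This leads to a broader question: *can the covariates supply directions that the initial estimate misses altogether, and at what cost?*

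They can, provided linearity fails at the smaller subspaces inside $S$. The missing directions then appear among the eigenvectors that KIA discards. Our main result, Theorem 1, gives the minimax rate for recovering them. If linearity fails by a margin $\gamma$, each missed direction multiplies the squared error by $1/\gamma$. A direct perturbation bound would give $1/\gamma^2$. We halve this exponent by a symmetry argument, and construct covariate laws showing that it cannot be lowered further. Theorem 2 shows that constant variance stops the compounding once the samples are large enough.

Earlier work on what the two conditions contribute concerns asymptotic variances [10, 11]. The minimax theory of SIR [5, 9] assumes that inverse regression covers all of $S$, and its rates deteriorate as the $d$th SIR eigenvalue vanishes. The semi-supervised score method of [13] also needs a full-rank signal.

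The closest precedents for our mechanism are Li's search for nonlinear relations between projections of the regressors [8] and the iterative Hessian transformation [3], which grows a subspace from a seed direction using the response. Theorem 2 borrows a Stein-type cancellation from non-Gaussian component analysis [2] and FastICA [6], without requiring independence or normality. We know of no earlier minimax rate for recovering missed directions from the linearity condition.

**Notations and the identifiability condition** For a subspace $T$, let $P_T$ be the orthogonal projection and $Q_T=I-P_T$. Norms are Euclidean for real or complex vectors and spectral for matrices. As in [1], we take $EX=0$ and $\operatorname{cov}(X)=I_p$. The linearity condition at $T$ then reads $E(Q_TX\mid P_TX)=0$. Following [12], we call such a $T$ *self-consistent*. Put
$$\varphi(t)=Ee^{it^{\rm T}X},\qquad \Delta_h(T)=\sup_{t\in T,\ \|t\|\le h}\|Q_T\nabla\varphi(t)\|\le1 .$$
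For sub-Gaussian $X$, analyticity and Fourier uniqueness show that $T$ is self-consistent if and only if $\Delta_1(T)=0$. Our target is identified as the smallest self-consistent subspace containing the directions found by inverse regression.

## 2 Information Augmentation under the Linearity Condition

### 2.1 Algorithm and properties

We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ and further independent covariates $X_{n+1},\dots,X_N$. Here $Y$ is a vector of $r$ bounded scores of the outcome, such as slice indicators. Fix $1\le r<d$ and $K\ge4$, and let $m=d-r$. We require

**(C1)** $EX=0$, $\operatorname{cov}(X)=I_p$, and $E\exp(u^{\rm T}X)\le\exp(K\|u\|^2)$ for all $u$.

**(C2)** The subspace $S$ has dimension $d$ and is self-consistent, and $Y$ is independent of $X$ given $P_SX$.

**(C3)** $Y\in[-1,1]^r$, and the $r$ singular values of $B=E(XY^{\rm T})$ are at least $1/K$.

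**(C4)** $\Delta_1(T)\ge\gamma$ for every subspace $T$ with $\{0\}\ne T\subsetneq S$.

If the central subspace is self-consistent, as SIR assumes, these conditions force it to equal $S$.

Condition (C4) excludes elliptical covariates, for which every subspace is self-consistent. However, it holds with some $\gamma>0$ for almost every value of the third and fourth moment tensors of $P_SX$. Indeed, self-consistency of a $k$ dimensional $T\subsetneq S$ imposes $(d-k)\{\binom{k+1}2+\binom{k+2}3\}$ independent linear equations on these tensors, whereas $T$ has only $k(d-k)$ parameters. When no such $T$ exists, compactness gives a positive margin.

For a current estimate $T$, KIA keeps the leading eigenvectors of a kernel estimate of
$$M_T=E\{E(X\mid P_TX)X^{\rm T}\}.$$

**Proposition 1.** *Under (C1), $0\preceq M_T\preceq I$ and $M_T$ is the identity on $T$. Under (C1)–(C4), the iteration $T_0=\operatorname{col}(B)$, $T_{k+1}=\operatorname{col}(M_{T_k})$ reaches $S$ in at most $m$ steps.*

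Thus, in the population, the leading eigenvectors reproduce the input, and the remaining ones carry the new directions. To control the accumulation of sampling error, we fit all directions together.

---
**Algorithm 1** Unfolding the missed directions

**Inputs:** the data and the dimension $d$.

**Step 1:** Compute $\widehat B=n^{-1}\sum_{j\le n}X_jY_j^{\rm T}$ and $\widehat\varphi(t)=N^{-1}\sum_{j\le N}e^{it^{\rm T}X_j}$.

**Step 2:** Define $\widehat\Delta_2$ by substituting $\widehat\varphi$ for $\varphi$ in $\Delta_2$.

**Step 3:** Return a $d$ dimensional subspace $\widehat S$ minimizing $n\|Q_T\widehat B\|^2+N\widehat\Delta_2(T)^2$.

---

The criterion is continuous on a compact set, so it has a measurable minimizer. It uses neither $\gamma$ nor $K$. Below, the constants in $\asymp$ and $O(\cdot)$, and those written $c$ and $C$, depend only on $d$ and $K$.

**Theorem 1.** *There is $\gamma_0=\gamma_0(d)>0$ such that, for all $p\ge2d$, $1\le n\le N$ and $0<\gamma\le\gamma_0$,*
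$$\inf_{\widetilde S}\ \sup_{\text{(C1)–(C4)}}E\|P_{\widetilde S}-P_S\|^2\asymp\min\Big\{1,\ \frac p{n\gamma^m}+\frac p{N\gamma^{m+1}}\Big\}.$$
*The infimum is over all estimators, and Algorithm 1 attains the rate. The lower bound holds among laws for which $S$ is the central subspace. The lower bound $c\min\{1,p/(n\gamma^m)\}$ holds even if the law of $X$ is known.*

For a binary outcome, the number of labels needed for squared error $\epsilon^2$, with $\epsilon$ small, has order $p/(\epsilon^2\gamma^{d})$ without unlabeled data. With unlimited unlabeled data it has order $p/(\epsilon^2\gamma^{d-1})$. The gain saturates at $N\asymp n/\gamma$. No choice of kernel, penalty or iteration can improve these orders.

### 2.2 The extremal example

The known-law bound comes from one covariate distribution with a sphere of self-consistent subspaces, each satisfying (C4). Their basis vectors are tilted away from fixed axes by angles with sines
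$$\underbrace{\sigma,\dots,\sigma}_{r},\ \lambda\sigma,\ \lambda^2\sigma,\dots,\lambda^m\sigma,\qquad \lambda\asymp\gamma^{-1/2}.$$
All these subspaces satisfy linearity exactly, so the covariates cannot distinguish them. The labels essentially see only the first $r$ directions, which are unresolved when $\sigma^2\asymp p/n$. The last direction is then uncertain by $\lambda^m\sigma$. Appendix B gives the characteristic function explicitly.

## 3 Information Augmentation under the Constant Variance Condition

We now add the second assumption of [1]:

**(C5)** $\operatorname{cov}(X\mid P_SX)=Q_S$.

**Theorem 2.** *There is $C_0=C_0(d,K)$ such that, if $p\ge2d$, $n\le N$, $0<\gamma\le\gamma_0$,*
$$n\ge C_0(p+\log N)/\gamma^2\quad\text{and}\quad N\ge C_0(p+\log N)/\gamma^4,$$
*then*
$$\inf_{\widetilde S}\ \sup_{\text{(C1)–(C5)}}E\|P_{\widetilde S}-P_S\|^2\asymp\frac p{N\gamma^2}.$$
*Algorithm 1 attains this rate without modification.*

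**Remark 1.** *Like the KIA update, Algorithm 1 never fits a conditional variance. Condition (C5) helps by removing the first-order transfer of error from one direction to the next. In particular, it rules out the example of Section 2.2 when $\sigma$ is small enough.*

## 4 Conclusion

Under a nonlinearity margin, the linearity condition recovers directions that inverse regression misses, at a minimax cost of one factor $1/\gamma$ per direction. Constant variance removes this compounding above the stated sample sizes. The results assume known $d$ and standardized covariates, and do not track the constants as $d$ grows. Algorithm 1 requires a global nonconvex minimization, and we do not claim a polynomial time implementation.

## Appendix A Upper bounds

*Proof of Proposition 1.* Write $E(X\mid P_TX)=P_TX+g$, where $g=E(Q_TX\mid P_TX)$. The two terms are uncorrelated, so
$$M_T=\operatorname{cov}\{E(X\mid P_TX)\}=P_T+E(gg^{\rm T})\preceq I.$$
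Hence $M_T$ is the identity on $T$, and its column space strictly contains $T$ unless $T$ is self-consistent. If $T\subset S$, then $E(X\mid P_TX)=E(P_SX\mid P_TX)\in S$, so $\operatorname{col}(M_T)\subset S$. Similarly, (C2) gives $\operatorname{col}(B)\subset S$. By (C4), each step increases the dimension until $S$ is reached. ∎

**Lemma 1.** *Assume (C1)–(C3), and let*
$$V=n\|\widehat B-B\|^2+N\sup_{\|t\|\le2}\|\nabla\widehat\varphi(t)-\nabla\varphi(t)\|^2.$$
*For $u\ge0$, we have $V\le C(p+u)\{1+(p+u)/N\}$ with probability at least $1-e^{-u}$. Moreover,*
$$\|Q_{\widehat S}B\|\le2\sqrt{V/n},\qquad \Delta_2(\widehat S)\le2\sqrt{V/N}.$$

*Proof.* The variables $(w^{\rm T}X)(a^{\rm T}Y)$ are uniformly sub-Gaussian over unit vectors $w,a$. A union bound over $1/4$-nets gives $n\|\widehat B-B\|^2\le C(p+u)$ with probability at least $1-e^{-u}/2$.

For $\theta=(w,t)$ with $\|w\|\le1$ and $\|t\|\le2$, let $g_\theta=(w^{\rm T}X)\cos(t^{\rm T}X)$. Then
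$$|g_\theta-g_{\theta'}|\le|(w-w')^{\rm T}X|+|w'^{\rm T}X|\,|(t-t')^{\rm T}X|,$$
so this difference has sub-exponential norm $O(\|\theta-\theta'\|)$. By Bernstein's inequality [15], its centered sample mean is at most $C\|\theta-\theta'\|(\sqrt{u/N}+u/N)$ in absolute value with probability at least $1-2e^{-u}$.

Chain from $g_0=0$ along $2^{-j}$-nets, of cardinality at most $e^{Cp(j+1)}$. At level $j$, use $u+C'p(j+1)$ in place of $u$. Summing over $j$ bounds the supremum by $C\{\sqrt{(p+u)/N}+(p+u)/N\}$ with probability at least $1-e^{-u}/4$. The same holds with sine in place of cosine, which proves the tail bound.

Finally, $Q_SB=0$ and $\Delta_2(S)=0$. The criterion is therefore at most $V$ at $S$, and hence at $\widehat S$. The triangle inequality completes the proof. ∎

**Lemma 2.** *Assume (C1)–(C4). Let $T$ have dimension $d$ and satisfy $\Delta_2(T)\le\eta$. Let $s_1\le\dots\le s_d$ be the sines of its principal angles with $S$. Then $s_r\le K\|Q_TB\|$, and for $1\le k<d$,*
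$$s_{k+1}^2\le C\big(s_k^2/\gamma+\eta^2/\gamma^2\big).\tag{1}$$
*If (C5) also holds, then for a constant $C_1$,*
$$\gamma s_{k+1}\le\eta+C_1s_k^2.\tag{2}$$

*Proof.* The operator $A=P_SQ_TP_S$ on $S$ has eigenvalues $s_j^2$. For $z\in S$, we have $\|Q_Tz\|^2=z^{\rm T}Az$ and $P_SQ_Tz=Az$. Each unit vector in $\operatorname{col}(B)$ has the form $Bw$ with $\|w\|\le K$. The Courant–Fischer theorem gives the bound on $s_r$.

Let $U$ be spanned by the first $k$ eigenvectors of $A$. We may assume $s'=s_{k+1}>0$. It suffices to prove (1) and (2) with $s_k$ replaced by any positive $s\in[s_k,s']$.

By (C4), some $t\in U$ with $\|t\|\le1$ has $\|Q_U\nabla\varphi(t)\|\ge\gamma$. By (C2), $\nabla\varphi(z)\in S+iS$ for all $z\in S$. Hence some real unit vector $e\in S\cap U^\perp$ has $|e^{\rm T}\nabla\varphi(t)|\ge\gamma/2$. Inverting $A$ on $S\cap U^\perp$, put
$$y=ss'A^{-1}e,\qquad\delta=Q_Tt,\qquad\delta'=Q_Ty.$$
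Then
$$\|y\|\le s/s'\le1,\qquad\|\delta\|,\|\delta'\|\le s,\qquad\|P_S\delta\|\le s^2,\qquad P_S\delta'=ss'e.$$

By (C1), the second and third derivatives of $\varphi$ are bounded multilinear forms. With $H=\nabla^2\varphi(t)$ and $z\in\{t,t+y\}$, Taylor's formula gives
$$\nabla\varphi(z)=\nabla\varphi(P_Tz)+HQ_Tz+O(s^2+s\|y\|).$$
For $w\in\{\delta,\delta'\}$, we have $|w^{\rm T}\nabla\varphi(P_Tz)|\le s\eta$, because $w\perp T$ and $\|P_Tz\|\le2$. Writing $\epsilon=s\eta+s^3/s'$, we obtain
$$\begin{aligned}
\delta'^{\rm T}\nabla\varphi(t)&=\delta'^{\rm T}H\delta+O(\epsilon),\\
\delta^{\rm T}\nabla\varphi(t)&=\delta^{\rm T}H\delta+O(\epsilon),\\
\delta^{\rm T}\nabla\varphi(t+y)&=\delta^{\rm T}H(\delta+\delta')+O(\epsilon).
\end{aligned}$$
Add the first two equations and subtract the third. Since $H$ is symmetric, it cancels:
$$\delta'^{\rm T}\nabla\varphi(t)=\delta^{\rm T}\{\nabla\varphi(t+y)-\nabla\varphi(t)\}+O(\epsilon).$$
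The gradients lie in $S+iS$, so we may replace $\delta,\delta'$ by their projections on $S$. The left side then has modulus at least $ss'\gamma/2$. The right side is $O(s^2\|y\|+\epsilon)=O(\epsilon)$. Thus $\gamma s'^2\le C(\eta s'+s^2)$, which implies (1).

Under (C2) and (C5), every $w\perp S$ satisfies
$$Hw=-E\{X(w^{\rm T}X)e^{it^{\rm T}X}\}=-\varphi(t)w.$$
Since $\|P_S\delta\|\le s^2$, it follows that $H\delta=-\varphi(t)\delta+O(s^2)$. With $g=\nabla\varphi(t)+\varphi(t)t$, Taylor's formula now gives
$$Q_T\nabla\varphi(P_Tt)=Q_Tg+O(s^2).$$
The left side has norm at most $\eta$. Also $g\in S+iS$, so $\|Q_Tg\|\ge s'\|Q_Ug\|\ge s'\gamma$. This proves (2). ∎

*Upper bound in Theorem 1.* Apply Lemma 2 with $T=\widehat S$ and $\eta=2\sqrt{V/N}$. Iterating (1) from $k=r$ gives
$$\|P_{\widehat S}-P_S\|^2=s_d^2\le CV\Big(\frac1{n\gamma^m}+\frac1{N\gamma^{m+1}}\Big).$$
If $N\ge p$, Lemma 1 gives $EV\le Cp$. Otherwise the claim follows from $s_d\le1$. ∎

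*Upper bound in Theorem 2.* Take $u=\log N$ in Lemma 1. For large $C_0$, with probability at least $1-1/N$,
$$s_r\le\gamma/(2C_1),\qquad\eta\le\gamma^2/(4C_1).$$
On this event, (2) gives $s_k\le\gamma/(2C_1)$ for all $k\ge r$ by induction. A final use of (2) yields $s_d\le\eta/\gamma+s_d/2$. The risk is therefore at most $16EV/(N\gamma^2)+1/N\le Cp/(N\gamma^2)$. ∎

## Appendix B Lower bounds

Throughout, $\kappa>0$ is sufficiently small in terms of $d$.

**Lemma 3.** *Let $g(x)=R(x)e^{\|x\|^2/8}$ on $\mathbb R^d$. Here $R$ is a real even polynomial with $R(0)=0$, degree bounded in terms of $d$, and coefficients $O(\epsilon)$. For $b\in\{1/4,1/2\}$, the function $e^{-b\|x\|^2}\{1+g(x)\}$ is the Fourier transform of $1+\widetilde g$ times the $N(0,2bI_d)$ density. The function $\widetilde g$ is real, with supremum norm and Lipschitz constant $O(\epsilon)$. In particular, the transform is a characteristic function for small $\epsilon$. Also $|g(-ix)|\le C\epsilon\|x\|^2$.*

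*Proof.* Apply the differential operator $R(i\nabla)$ to the $N(0,(2b-1/4)I_d)$ density. The result is real, has integral $R(0)=0$, and has Fourier transform $e^{-b\|x\|^2}g(x)$. Its ratio to the $N(0,2bI_d)$ density is a polynomial times a decaying Gaussian, which gives the bounds on $\widetilde g$. The last claim follows from $g(-ix)=R(-ix)e^{-\|x\|^2/8}$. ∎

### B.1 One law with many self-consistent subspaces

Let $q=\lfloor p/d\rfloor-1\ge p/(3d)$. Split $t\in\mathbb R^p$ into $d$ blocks $(\tau_j,\xi_j)\in\mathbb R\times\mathbb R^q$ and the remaining coordinates. Given $\sigma_j\in[0,1/2]$, put $\bar\sigma_j=(1-\sigma_j^2)^{1/2}$. For a unit vector $v\in\mathbb R^q$, let the $j$th column of $\beta_v$ be $(\bar\sigma_j,\sigma_jv)$ in block $j$ and zero elsewhere. These columns are orthonormal. Write $S_v=\operatorname{col}(\beta_v)$.

Let $\mathcal E_0$ be the set of ordered pairs $(j,k)\in\{1,\dots,d\}^2$ with $|j-k|\le1$. Fix distinct odd integers $\nu_{jk}\ge3$ for these pairs. For $\mathcal E\subset\mathcal E_0$ and $\Gamma>0$, define
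$$R_{\mathcal E}(z)=\sum_{(j,k)\in\mathcal E}z_j^{\nu_{jk}}z_k,\qquad f(z)=\Gamma R_{\mathcal E}(z)e^{\|z\|^2/8}.$$

**Lemma 4.** *Suppose $\lambda\ge1$ and $\Gamma\lambda^2\le\kappa$. Suppose also that $\sigma_k=\rho_{jk}\sigma_j$, with $0\le\rho_{jk}\le\lambda$, for every $(j,k)\in\mathcal E$. Then there is a law $\mu$ with positive density that satisfies (C1), makes every $S_v$ self-consistent, and has*
$$\varphi(\beta_vz)=e^{-\|z\|^2/2}\{1+f(z)\}\quad\text{for all }v\text{ and }z.$$

*Proof.* Define linear and quadratic forms in $t$ by
$$x_j=\tau_j/\bar\sigma_j,\qquad G_{jk}=\xi_j^{\rm T}\xi_k-\sigma_j\sigma_kx_jx_k.$$
At $t=\beta_vz$, we have $x=z$ and $G_{jk}=0$. Everywhere, $\|x\|^2\le4\|t\|^2/3$ and $|G_{jk}|\le\|t\|^2$.

Let $e_j$ be the coordinate vectors of $\mathbb R^d$ and $D=\operatorname{diag}(\sigma_j)$. Abbreviating $\nu=\nu_{jk}$ and $\rho=\rho_{jk}$, define the symmetric matrix
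$$L(x)=\tfrac14f(x)I+\Gamma e^{\|x\|^2/8}\sum_{(j,k)\in\mathcal E}x_j^{\nu-2}\big\{(\nu-\rho^2)x_ke_je_j^{\rm T}+\rho x_j(e_je_k^{\rm T}+e_ke_j^{\rm T})\big\}.$$
Since $\sigma_k=\rho\sigma_j$, the $(j,k)$ summand maps $Dx$ to $\nu\sigma_jx_j^{\nu-1}x_ke_j+\sigma_kx_j^\nu e_k$. Hence
$$L(x)Dx=D\nabla f(x).\tag{3}$$
The function $f$ and the entries of $L$ have the form in Lemma 3 with $\epsilon=\Gamma\lambda^2\le\kappa$. Set $\varphi(t)=e^{-\|t\|^2/2}F(t)$, where
$$F(t)=\frac1{2d^2}\sum_{j,k=1}^d\sum_{\pm}e^{\pm G_{jk}/8}\{1+f(x)\pm4d^2L_{jk}(x)\}.$$

*This is a characteristic function.* It is the average of the $2d^2$ products
$$\exp\big(-\|t\|^2/2\pm G_{jk}/8+\|x\|^2/4\big)\times e^{-\|x\|^2/4}\{1+f(x)\pm4d^2L_{jk}(x)\}.$$
The first exponent is a quadratic form bounded above by $-\|t\|^2/24$, so the first factor belongs to a nondegenerate Gaussian. The second factor is a characteristic function by Lemma 3. The resulting law has a positive density and a finite moment generating function.

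*Condition (C1) holds.* Expanding in the $G_{jk}$ gives, locally uniformly in $t$,
$$F=1+f+\tfrac12\sum_{j,k}L_{jk}G_{jk}+O\Big(\sum_{j,k}G_{jk}^2\Big).\tag{4}$$
Thus $F=1+O(\|t\|^4)$ near zero, so the mean is zero and the covariance is $I_p$. By Lemma 3,
$$Ee^{u^{\rm T}X}=\varphi(-iu)\le e^{5\|u\|^2/8}(1+C\kappa\|u\|^2)\le e^{\|u\|^2}.$$

*Each $S_v$ is self-consistent.* We show that the derivatives of $F$ normal to $S_v$ vanish on $S_v$. The remainder in (4) does not contribute to them. Moving a remaining coordinate, or moving $\xi_j$ orthogonally to $v$, changes neither $x$ nor any $G_{kl}$ to first order. The other normal directions are the vectors $(-\sigma_j,\bar\sigma_jv)$ in block $j$. If $\partial$ denotes the derivative along this vector, then on $S_v$,
$$\bar\sigma_j\,\partial x_l=-\sigma_j1_{\{l=j\}},\qquad\bar\sigma_j\,\partial G_{kl}=1_{\{k=j\}}\sigma_lx_l+1_{\{l=j\}}\sigma_kx_k.$$
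By (3) and (4), $\bar\sigma_j\,\partial F=(LDx-D\nabla f)_j=0$. Hence $Q_{S_v}\nabla\varphi=0$ on $S_v$, as required. Finally, (4) gives $F(\beta_vz)=1+f(z)$. ∎

### B.2 Three families of distributions

Let $\Gamma\le\kappa$ and $\lambda=(\kappa/\Gamma)^{1/2}$, and write $Z=\beta_v^{\rm T}X$. We use the following covariate laws, with $\sigma$ chosen later.

**(I)** Take $\sigma_j=\sigma$ for $j\le r$, $\sigma_j=\lambda^{j-r}\sigma$ for $j>r$, and $\mathcal E=\mathcal E_0$. Let $X\sim\mu$. This law does not depend on $v$.

**(II)** Take $\sigma_j=0$ for $j\le r$, $\sigma_j=\lambda^{j-r-1}\sigma$ for $j>r$, and $\mathcal E=\mathcal E_0\setminus\{(r,r+1)\}$. Let $X\sim(\mu+\mu_v)/2$. Here $\mu_v$ has density $1+\Gamma(\cos Z_r-e^{-1/2})\sin Z_{r+1}$ relative to $N(0,I_p)$.

**(III)** Take $\sigma_j=0$ for $j<d$, $\sigma_d=\sigma$, and $\mathcal E=\mathcal E_0$. Let $X$ have density $1+\widetilde f(Z)$ relative to $N(0,I_p)$, where $\widetilde f$ comes from Lemma 3 with $b=1/2$.

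With $z=\beta_v^{\rm T}t$, the characteristic functions of $\mu_v$ and of the law in (III) are $e^{-\|t\|^2/2}$ times, respectively,
$$1+i\Gamma e^{-1}(\cosh z_r-1)\sinh z_{r+1}\qquad\text{and}\qquad1+f(z).$$
Both factors are $1+O(\|t\|^3)$ near zero and at most $1+C\kappa\|u\|^2$ at $t=-iu$. So (C1) holds. Under these two laws, $Q_{S_v}X$ is standard Gaussian on $S_v^\perp$ and independent of $Z$. Self-consistency is preserved by mixing. Hence $S_v$ is self-consistent in all three families, and (III) also satisfies (C5).

*The margin.* In each family, $\varphi(\beta_vz)=e^{-\|z\|^2/2}\{1+\Gamma\Psi(z)\}$, where $\Psi$ depends only on $d$, $r$ and the family. For a subspace $T\subset\mathbb R^d$,
$$\Delta_1(\beta_vT)=\Gamma\sup_{z\in T,\ \|z\|\le1}e^{-\|z\|^2/2}\|Q_T\nabla\Psi(z)\|.$$
Suppose the supremum is zero and $T\ne\{0\}$. Taking real parts shows that $\nabla R_{\mathcal E}$ maps $T$ into $T$. The monomials of $R_{\mathcal E}$ have distinct degrees, so the gradient of each one maps $T$ into $T$.

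The monomial indexed by $(j,j)$ shows that $e_j\in T$ whenever some $z\in T$ has $z_j\ne0$. The monomial indexed by $(j,k)$, evaluated at $e_j$, shows that $e_j\in T$ implies $e_k\in T$. In (II), the missing implication from $r$ to $r+1$ follows because $\operatorname{Im}\nabla\Psi(e_r)$ is a nonzero multiple of $e_{r+1}$. Thus $T=\mathbb R^d$.

By continuity and compactness, the supremum is at least some $\gamma_*(d)\in(0,1]$ for all nonzero proper $T$. Taking $\Gamma=\gamma/\gamma_*$ and $\gamma_0=\kappa\gamma_*$ gives (C4), with $\lambda^2\asymp1/\gamma$.

*The labels.* Given $X$, let the $r$ coordinates of $Y$ be independent signs, the $j$th having mean
$$\tfrac12\sin Z_j+\kappa n^{-1/2}e^{-\|Z\|^2}.$$
Then (C2) holds. Since $E(Z\sin Z_j)=e^{-1/2}e_j+O(\Gamma)$, the singular values of $B$ are at least $e^{-1/2}/2-O(\kappa)\ge1/4$. This gives (C3).

The displayed mean is continuous in $Z$ and is not constant on any line through zero, as its even part shows. Since $X$ has a positive density, every dimension reduction subspace contains $S_v$. Hence $S_v$ is the central subspace.

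### B.3 Completion of the proofs

Let $v$ range over $\{-q^{-1/2},q^{-1/2}\}^q$, and let $v'$ differ from $v$ in one coordinate. With $Z'=\beta_{v'}^{\rm T}X$, we have $E(Z_j-Z_j')^2=4\sigma_j^2/q$.

The label means are bounded away from $\pm1$. Each label therefore contributes at most $C(\sigma_r^2/q+\kappa^2/n)$ to the Kullback–Leibler divergence.

The covariates contribute nothing in (I). In (II) and (III), the densities that depend on $v$, taken relative to $N(0,I_p)$, are at least $1/2$ and are $O(\Gamma)$-Lipschitz in $Z$. Only a coordinate with $\sigma_j=\sigma$ that enters these densities changes with $v$. Convexity and the $\chi^2$ bound show that each covariate contributes at most $C\Gamma^2\sigma^2/q$.

Choose
$$\sigma^2=c\times\begin{cases}\min\{q/n,\ \lambda^{-2m}\}&\text{in (I)},\\ \min\{q/(N\Gamma^2),\ \lambda^{-2(m-1)}\}&\text{in (II)},\\ \min\{q/(N\Gamma^2),\ 1\}&\text{in (III)}.\end{cases}$$
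For small $c$ and $\kappa$, all $\sigma_j\le1/2$ and the total divergence between neighbors is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Apply $P_{S_v}$ to the coordinate vector of $\tau_d$. The $\xi_d$ block of the result is $\bar\sigma_d\sigma_dv$. Any estimator of $S_v$ therefore gives an estimator of this vector whose squared error is at most the subspace loss.

We use Assouad's lemma [14] in the following form. If the parameter ranges over $\{-a,a\}^q$ and neighboring laws are within total variation $1/2$, then the maximum squared risk is at least $qa^2/4$. Here this gives the lower bound $3\sigma_d^2/16$. In the three families, $\sigma_d^2$ has order
$$\min\Big\{1,\frac p{n\gamma^m}\Big\},\qquad\min\Big\{1,\frac p{N\gamma^{m+1}}\Big\},\qquad\min\Big\{1,\frac p{N\gamma^2}\Big\}.$$
The first two bounds prove the lower bound in Theorem 1, and the first uses a single covariate law. The third proves the lower bound in Theorem 2. ∎
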